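# Graded and abrupt onset of oscillations in mean-field feedback loops, with application to the basal ganglia-thalamocortical system

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field models attribute parkinsonian rhythms to Hopf bifurcations in feedback loops of the basal ganglia-thalamocortical system. Linear analysis locates these bifurcations, but does not say whether the rhythm grows gradually (supercritical onset) or appears abruptly (subcritical onset). This study asks whether a single loop can have an abrupt onset at all.

We consider isolated negative loops of two or more populations that share a synaptodendritic filter with real decay rates. We prove that if the distributions of firing thresholds are log-concave, the onset is never subcritical, whatever the number of populations, connection strengths, inputs, and delays. For logistic and Gaussian distributions it is always supercritical. Conversely, every smooth positive density that is not log-concave gives a subcritical onset in some such loop.

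An explicit criterion covers unequal filters. It follows that all eight negative loops catalogued by van Albada et al. (2009), each taken in isolation, have a supercritical onset. For the four cortical loops this assumes physiological rate constants and an onset frequency of at most 8 Hz. We also show that very slow cortical damping, or interaction of the indirect and hyperdirect loops, can make the onset subcritical. All results concern spatially uniform activity near the bifurcation.

## 1 Introduction

Parkinson's disease is accompanied by synchronized theta and beta oscillations in the basal ganglia, thalamus, and cortex. Van Albada and Robinson (2009; Paper I) built a mean-field model of this basal ganglia-thalamocortical system (BGTCS). Van Albada et al. (2009; Paper II) catalogued its loops and traced its instabilities to them. They obtained a rhythm near 5 Hz from the indirect loop, one near 6 Hz from the hyperdirect loop, and faster rhythms from the intrathalamic and pallidosubthalamic loops. They also stressed that some rhythms need several interacting circuits.

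This catalogue gives the frequency at which each loop starts to oscillate, but not the way it starts. If the Hopf bifurcation is supercritical, a small stable oscillation grows continuously from the steady state. If it is subcritical, there is no small stable oscillation, and the system leaves the neighborhood of the steady state. We call these onsets *graded* and *abrupt*. In the related corticothalamic model, this distinction separates absence seizures from tonic-clonic seizures (Breakspear et al., 2006).

The type of onset depends on more than the loop gain. Each population sits at its own point on its sigmoid and oscillates with its own amplitude, and dopamine loss changes all of these. The shape of the sigmoid also matters. Paper I obtains it by integrating a distribution of firing thresholds, notes that this distribution is unknown, and adopts the logistic form for convenience. One might therefore expect the answer to vary from one parameter set to the next.

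The purpose of this paper is to show that, for an isolated negative loop with a common filter, one property of the threshold distribution settles the matter for all parameter values. Log-concavity excludes an abrupt onset in every such loop of two or more populations (Theorem 1), and no weaker condition does (Theorem 3a). Theorem 2 gives a sufficient condition for unequal filters, which we apply to the loops through the cortex.

Section 2 lists the loops and reviews earlier results. Section 3 gives the equations, and Sec. 4 analyzes the response of a loop to its own nonlinear distortion. The main results are proved in Sec. 5 and discussed in Sec. 6.

## 2 Background

Section 2.1 describes the circuits, Sec. 2.2 summarizes what is known about the onset of oscillations in loops, and Sec. 2.3 lists the mechanisms to be tested.

### 2.1 Negative loops of the BGTCS

We use the subscripts of Paper II: $e$, excitatory cortex; $d_2$, striatal D2 cells; $p_1$, basal ganglia output nuclei; $p_2$, external pallidum (GPe); $\varsigma$, subthalamic nucleus (STN); $s$, thalamic relay nuclei; $r$, reticular nucleus. Eight of the eleven loops in Table 1 of Paper II have negative gain. A loop is *isolated* when all other inputs to its populations, including local ones, are held constant.

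| Number in Paper II | Populations in order | Length $n$ |
|---|---|---|
| 2 (indirect) | $e,d_2,p_2,\varsigma,p_1,s$ | 6 |
| 3 | $e,d_2,p_2,p_1,s$ | 5 |
| 4 (hyperdirect) | $e,\varsigma,p_1,s$ | 4 |
| 7 | $e,r,s$ | 3 |
| 5 (GPe-STN) | $p_2,\varsigma$ | 2 |
| 8 (intrathalamic) | $s,r$ | 2 |
| 10 | $d_2,p_2,\varsigma,p_1,s$ | 5 |
| 11 | $d_2,p_2,p_1,s$ | 4 |

*Table 1: The four cortical and four subcortical negative loops.*

### 2.2 Overview of earlier results

The linear theory of negative loops is classical (Tyson and Othmer, 1978). Enciso (2007) established Hopf bifurcations in delayed loops with several nonlinearities, and Stewart (2024) studied their phase patterns in asymmetric rings. The direction of a given bifurcation can be computed by harmonic balance (Allwright, 1977; Mees and Chua, 1979) or by center manifold reduction (Diekmann et al., 1995). When every sigmoid operates at its inflection point, the quadratic terms vanish and the answer is immediate. Populations of the BGTCS typically fire well below that point.

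The general results on the direction that we know of assume either one nonlinearity or identical units. Balázs and Röst (2020) gave an exact criterion for the scalar equation $x'(t)=-\mu f(x(t-1))$. Campbell et al. (2005) treated delayed rings of identical neurons. The symmetric three-gene repressilator has a supercritical onset (Buse et al., 2009), also when messenger RNA is included (Buzzi and Llibre, 2015).

The closest work is that of Page and Perez-Carrasco (2018). They found the Lyapunov coefficient for rings of any length, assuming identical response functions, identical first-order kinetics, and no delay. For asymmetric rings they reported numerical evidence only. Here the response functions, operating points, strengths, and delays may all differ around the loop.

### 2.3 Possible origins of an abrupt onset

A sigmoid driven away from its inflection point shifts the mean of its output and generates a second harmonic. Both travel around the loop and alter the gain at the fundamental frequency. This suggests four ways in which the gain might rise with amplitude.

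*Accumulation along a long loop.* In a loop of $n$ populations there are $n$ saturation terms, but $n^2$ terms in which one population mixes the distortion produced by another with the fundamental.

*Shape of the threshold distribution.* The foot of a sigmoid is expansive, and some shapes might be expansive enough to dominate.

*Unequal kinetics.* Cortical propagation makes one stage of the long loops slower than the others.

*Interaction between loops.* A side path may be recruited as the amplitude grows.

We will see that the first mechanism never suffices when the filter is common and the distributions are log-concave, whereas each of the other three can.

## 3 Dynamical equations

The loop equations are given in Sec. 3.1 and linearized in Sec. 3.2. Section 3.3 states the standard formula that decides the type of onset.

### 3.1 Basic equations

Number the populations of an isolated loop $j=1,\dots,n$, cyclically. Their mean cell-body potentials obey

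$$D_j(d/dt)\,V_j(t)=\nu_j\,S_{j-1}[V_{j-1}(t-\tau_j)]+I_j,\qquad D_j(\lambda)=\prod_k\left(1+\frac{\lambda}{\alpha_{jk}}\right).\tag{1}$$

Here $\tau_j\ge0$ is an axonal delay, $I_j$ is a constant input, and the strengths satisfy $\prod_j\nu_j<0$. Each filter $D_j$ has at least one factor, and all rates $\alpha_{jk}$ are positive. The response functions $S_j$ are smooth on $\mathbb R$ with $S_j'>0$, and $S_j'$ is proportional to the density of firing thresholds.

In Papers I and II every population has the filter

$$D(\lambda)=(1+\lambda/\alpha)(1+\lambda/\beta).\tag{2}$$

For spatially uniform activity, the cortical wave equation multiplies the filter of the stage that receives cortical output by $(1+\lambda/\gamma_e)^2$.

The steady state is unique, because it is the fixed point of a decreasing map. At this state we define

$$\rho_j=S_j',\qquad b_j=\frac{S_j''}{S_j'},\qquad q_j=\frac{S_j'''}{S_j'},\qquad \kappa_j=(\log S_j')''=q_j-b_j^2.\tag{3}$$

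The threshold density is log-concave if $(\log S_j')''\le0$ everywhere. For a Gaussian density this quantity is a negative constant. For the logistic response $S_j=Q_j^{\max}/[1+e^{-(V-\theta_j)/\sigma'}]$, at firing rate $\phi_j$,

$$b_j=\frac{1-2\phi_j/Q_j^{\max}}{\sigma'},\qquad 2\kappa_j=b_j^2-\frac1{\sigma'^2}<0.\tag{4}$$

### 3.2 Linearized equations

Let $G=|\prod_j\nu_j\rho_j|$ and $\tau=\sum_j\tau_j$, and list all the rates in the loop as $\alpha_k$, with multiplicity. The characteristic equation is

$$1+Ge^{-\lambda\tau}\prod_k(1+\lambda/\alpha_k)^{-1}=0.\tag{5}$$

We assume that $\tau>0$ or that there are at least three rates, since otherwise the loop is stable for every $G$. There is then a unique $\omega>0$ such that

$$\omega\tau+\sum_k\psi_k=\pi,\qquad \psi_k=\arctan(\omega/\alpha_k).\tag{6}$$

An imaginary root requires a total phase lag that is an odd multiple of $\pi$. Both lag and attenuation increase with frequency. The steady state is therefore stable for $G<G_c=\prod_k\sec\psi_k$, and at $G=G_c$ the only roots in the closed right half plane are $\pm i\omega$.

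Define $T=\tau+\sum_k(\alpha_k+i\omega)^{-1}=|T|e^{-i\chi}$. Then

$$\tan\chi=\frac{\sum_k\sin^2\psi_k}{\omega\tau+\sum_k\sin\psi_k\cos\psi_k},\qquad\text{so that}\qquad 0<\chi\le\max_k\psi_k.\tag{7}$$

The critical roots are simple. They cross the axis transversally, since $d\lambda/d\log G=1/T$ has positive real part. We write $\eta=1+i\tan\chi$, so that $1/T=\eta\operatorname{Re}(1/T)$.

### 3.3 Amplitude equation

For any network of this kind, the deviations $x_a$ from the steady state satisfy

$$x=H(d/dt)f(x),\qquad f_a(x_a)=x_a+\tfrac12b_ax_a^2+\tfrac16q_ax_a^3+\cdots,$$

where $H(\lambda)$ is the matrix of linear transfer functions. We use the Hopf theorem for retarded equations (Diekmann et al., 1995, Ch. X) in its transfer-function form (Allwright, 1977; Mees and Chua, 1979).

Suppose that $\det[I-H(\lambda)]$ has simple zeros $\pm i\omega$ and no others with $\operatorname{Re}\lambda\ge0$. Let $H(i\omega)v=v$ and $w^{T}H(i\omega)=w^{T}$. On the center manifold $x=\zeta v+\bar\zeta\bar v+\cdots$, and the normal form is $\dot\zeta=i\omega\zeta+\ell\zeta|\zeta|^2+\cdots$, with

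$$\ell=\frac{\sum_aw_a\left[q_av_a|v_a|^2+b_a\bar v_ax_a^{(2)}+2b_av_ax_a^{(0)}\right]}{-2\,w^{T}H'(i\omega)v}.\tag{8}$$

The second harmonic and the shift of the mean solve

$$x^{(2)}=H(2i\omega)\left(x^{(2)}+bv^2\right),\qquad x^{(0)}=H(0)\left(x^{(0)}+b|v|^2\right),\tag{9}$$

with products taken componentwise.

Let any parameter carry the roots transversally across the axis. If $\operatorname{Re}\ell<0$, a stable cycle branches off on the side where the steady state is unstable, and the onset is *graded*. If $\operatorname{Re}\ell>0$, an unstable cycle branches off on the stable side, and the onset is *abrupt*.

## 4 Responses at zero frequency and at the second harmonic

In Sec. 4.1 we reduce Eq. (8) to a quadratic form whose matrix depends only on the filters and the total delay. In Sec. 4.2 we bound the second-harmonic part of this matrix by its zero-frequency part.

### 4.1 A quadratic form for the type of onset

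For each stage put

$$h_j=\sum\log\sec\psi_k,\qquad z_j=\sum\log m(\psi_k),$$

where the sums run over the factors of $D_j$, logarithms are principal, and

$$m(\psi)=(\cos\psi+2i\sin\psi)e^{-2i\psi}=\cos\psi\,(3-2\cos^2\psi)-2i\sin^3\psi.\tag{10}$$

Since $|m|^2=1+3\sin^2\psi$, we have $\operatorname{Re}z_j>0$. With $Z_j=z_1+\dots+z_j$ and $Z=Z_n$, define the symmetric matrix $\Gamma(z)$ by

$$\Gamma(z)_{jk}=\frac{\sinh(Z/2-Z_j+Z_k)}{\cosh(Z/2)}\qquad(j\ge k).\tag{11}$$

Write $\Gamma_2=\Gamma(z)$ and $\Gamma_0=\Gamma(h)$, and set

$$M=\operatorname{Re}(\eta\,\Gamma_2)-2\Gamma_0 .$$

Finally, let $A_j=|v_j|>0$ and $c_j=\pm b_jA_j$. The sign is that of $\nu_2\cdots\nu_j$, and is positive for $j=1$.

**Lemma 1.** *For an isolated negative loop, $\operatorname{Re}\ell=\frac14\operatorname{Re}(1/T)\,\mathcal L$, where*

$$\mathcal L=2\sum_j\kappa_jA_j^2-|c|^2+c^{T}Mc.\tag{12}$$

*Proof.* Multiply $x_j$ by the sign of $\nu_2\cdots\nu_j$. This multiplies $b_j$ by the same sign and leaves $q_j$ unchanged. Afterwards stage 1 has negative gain and all other stages have positive gain.

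Let $H_j$ be the transfer function of stage $j$. Since $v_j=H_j(i\omega)v_{j-1}$, we may take $w_j=1/v_j$, and then $-w^TH'(i\omega)v=T$. Put $y_j^{(2)}=A_jx_j^{(2)}/v_j^2$ and $y_j^{(0)}=x_j^{(0)}/A_j$. Equation (8) becomes

$$2T\ell=\sum_jq_jA_j^2+c^Ty^{(2)}+2c^Ty^{(0)}.\tag{13}$$

The delays cancel in the ratios

$$\frac{H_j(2i\omega)\,|H_j(i\omega)|}{H_j(i\omega)^2}=\pm e^{-z_j},\qquad \frac{H_j(0)}{|H_j(i\omega)|}=\pm e^{h_j},$$

where the sign is negative only for $j=1$. By Eq. (9), $y^{(2)}$ therefore solves

$$y_j=e^{-z_j}(y_{j-1}+c_{j-1}),\qquad y_0=-y_n,\quad c_0=-c_n,$$

and $y^{(0)}$ solves the same system with $z$ replaced by $-h$. The solution is $y=Rc$, where

$$R_{jk}=\frac{e^{-(Z_j-Z_k)}}{1+e^{-Z}}\quad(j>k),\qquad R_{jk}=-\frac{e^{-(Z+Z_j-Z_k)}}{1+e^{-Z}}\quad(j\le k).$$

Hence $R+R^T=\Gamma(z)-I$. Since $\Gamma(-h)=-\Gamma_0$,

$$2c^Ty^{(2)}=c^T\Gamma_2c-|c|^2,\qquad 2c^Ty^{(0)}=-c^T\Gamma_0c-|c|^2.$$

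Substituting in Eq. (13) and using $q_jA_j^2=\kappa_jA_j^2+c_j^2$ gives

$$4T\ell=2\sum_j\kappa_jA_j^2-|c|^2+c^T(\Gamma_2-2\Gamma_0)c .$$

Divide by $4T$ and take the real part. ∎

For logistic responses with a common $\sigma'$, Eqs. (4) and (12) give

$$\mathcal L=c^TMc-\frac1{\sigma'^2}\sum_jA_j^2,\qquad |c|^2\le\frac1{\sigma'^2}\sum_jA_j^2.\tag{14}$$

Two known cases check the formula. For $n=1$ with a single angle $\psi\to\pi/2$, the onset is graded when $q<(11\pi-4)b^2/(5\pi)$, which is the criterion of Balázs and Röst (2020). For three identical repressors with first-order kinetics and no delay, it is graded when $q<4b^2/3$, in agreement with Page and Perez-Carrasco (2018).

### 4.2 Comparison of the two responses

Extend vectors antiperiodically, $y_{j+n}=-y_j$, and the $z_j$ periodically. Let $\Lambda(z)$ be the symmetric matrix with

$$y^T\Lambda(z)y=\frac14\sum_{j=1}^n\left[\tanh\frac{z_j}2\,(y_j+y_{j-1})^2+\coth\frac{z_j}2\,(y_j-y_{j-1})^2\right].\tag{15}$$

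**Lemma 2.** *If all $\operatorname{Re}z_j>0$, then $\Gamma(z)=\Lambda(z)^{-1}$. In particular, $\Gamma_0$ is positive definite.*

*Proof.* From Eq. (15),

$$2(\Lambda y)_j=\frac{y_j\cosh z_j-y_{j-1}}{\sinh z_j}+\frac{y_j\cosh z_{j+1}-y_{j+1}}{\sinh z_{j+1}}.$$

Let $y$ be the antiperiodic extension of column $k$ of $\Gamma(z)$. It is given by Eq. (11) throughout $k\le j\le k+n$. Put $F_j=\cosh(Z/2-Z_j+Z_k)/\cosh(Z/2)$. By the addition formula, the first fraction equals $-F_j$ for $k<j\le k+n$, and the second equals $F_j$ for $k\le j<k+n$.

The two fractions thus cancel for $k<j<k+n$. At $j=k$, antiperiodicity makes their sum $F_{k+n}+F_k=2$. ∎

Let $\mathcal D$ be the disk with center $5/3$ and radius $4/3$,

$$\mathcal D=\left\{\xi:\ 1+|\xi|^2\le\tfrac{10}3\operatorname{Re}\xi\right\}.\tag{16}$$

It is invariant under $\xi\mapsto1/\xi$. The next estimate is the central one. Its proof is in the spirit of the bounds on complex material constants of composites due to Bergman (1980) and Milton (1980).

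**Lemma 3.** *For any $n\ge1$, any angles $\psi_k\in(0,\pi/2)$, and any real $c\neq0$,*

$$\frac{c^T\Gamma_2c}{c^T\Gamma_0c}\in\mathcal D.$$

*Proof.* Split every stage into stages with one factor each, and set $c_j=0$ at the new sites. By Eq. (11) neither quadratic form changes. We may therefore assume that each stage has one angle $\psi$.

With $W=e^{-i\psi}$ we have $m=(3W-W^3)/2$, so

$$m-1=-\tfrac12(W-1)^2(W+2),\qquad m+1=-\tfrac12(W+1)^2(W-2).$$

For such a stage it follows that

$$\tanh\frac h2=\tan^2\frac\psi2,\qquad \tanh\frac z2=\xi\tanh\frac h2,\qquad \xi=\frac{2+W}{2-W}.$$

Because $|W|=1$, both $\xi$ and $1/\xi$ lie on the boundary of $\mathcal D$.

Equation (15) now gives $\Lambda(h)=B^TB$ and $\Lambda(z)=B^T\Xi B$. Here $B$ is a real $2n\times n$ matrix, and $\Xi$ is diagonal with entries $\xi_j$ and $1/\xi_j$. Put

$$g_0=c^T\Gamma_0c,\quad g_2=c^T\Gamma_2c,\quad E_0=B\Gamma_0c,\quad E=B\Gamma_2c.$$

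Lemma 2 gives

$$|E_0|^2=g_0,\qquad E_0^TE=g_2,\qquad E_0^T\Xi E=g_0,\qquad E^*\Xi E=\bar g_2 .$$

Equality holds in Eq. (16) for each diagonal entry of $\Xi$. Together with the Cauchy-Schwarz inequality, this yields

$$\tfrac{10}3\operatorname{Re}g_2=|E|^2+|\Xi E|^2\ge\frac{|g_2|^2}{g_0}+g_0 .$$

Divide by $g_0$. ∎

The case $n=1$ shows that $\tanh(z_j/2)/\tanh(h_j/2)\in\mathcal D$ for a filter with any number of factors.

## 5 Onset of oscillations

Section 5.1 treats loops with a common filter, and Sec. 5.2 treats unequal filters and the cortical loops. Section 5.3 shows how an abrupt onset can arise when the hypotheses fail.

### 5.1 Loops with a common filter

**Theorem 1.** *Consider an isolated negative loop (1) with $n\ge2$ and $D_1=\dots=D_n$. The strengths, inputs, and delays are arbitrary. If $\kappa_j\le0$ for all $j$, then $\operatorname{Re}\ell\le0$, and the inequality is strict unless $b_j=q_j=0$ for all $j$.*

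*In particular, the onset is never abrupt for log-concave threshold densities, and it is always graded for logistic or Gaussian ones.*

*Proof.* By Eq. (12), it suffices to show that $I-M$ is positive definite.

*Reduction to single modes*

All stages have the same $h$ and $z$. Let $\psi_1\ge\psi_2\ge\cdots$ now denote the angles of one filter, so that

$$\frac{\omega\tau}n+\sum_k\psi_k=\frac\pi n.\tag{17}$$

Put $\mu=\tanh(h/2)$ and $\tanh(z/2)=\mu\xi$, where $\xi\in\mathcal D$ by Lemma 3. Equation (16) gives

$$\operatorname{Re}\xi\ge\tfrac3{10}\left(1+|\xi|^2\right),\qquad \operatorname{Re}\xi^{-1}\ge\tfrac3{10}\left(1+|\xi|^{-2}\right)\ge\tfrac13.\tag{18}$$

We have $\Lambda(z)=(I\cosh z-J)/\sinh z$, where $(Jy)_j=(y_{j-1}+y_{j+1})/2$. The matrix $J$ is real and symmetric, and its eigenvalues are $\cos\vartheta$ with $\vartheta$ an odd multiple of $\pi/n$. Hence $\Lambda(h)$ and $\Lambda(z)$ share a real orthonormal eigenbasis. With $C=\cos^2(\vartheta/2)$, their eigenvalues are

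$$X_0=\mu C+\frac{1-C}\mu,\qquad X_2=\mu C\,\xi+\frac{1-C}{\mu\,\xi}.$$

We must prove that, for every mode,

$$\operatorname{Re}\frac{\eta}{X_2}<1+\frac2{X_0}.\tag{19}$$

Now $\operatorname{Re}X_2>0$ and $1/X_2=(1+\bar X_2/X_2)/(2\operatorname{Re}X_2)$. Since $|\eta|=\sec\chi$, a sufficient condition for Eq. (19) is

$$\left(1+\frac2{X_0}\right)\operatorname{Re}X_2>\frac{1+\sec\chi}2.\tag{20}$$

*Loops of three or more populations*

By Eqs. (7) and (17),

$$\sec\chi\le e^h=\prod_k\sec\psi_k\le\sec(\pi/n).$$

Therefore $(1+\sec\chi)/2\le(1+e^h)/2=1/(1-\mu)$, and $\mu\le\tan^2(\pi/2n)$. The last bound gives $\mu\le1/3$ and $\mu C\le1-C$. Consequently

$$X_0-1=(1-\mu)\left(\frac{1-C}\mu-C\right)\ge0,\qquad X_0-4\mu C\ge C(1-3\mu)\ge0.$$

From Eq. (18), $\operatorname{Re}(\xi+3/\xi)\ge\frac3{10}(4+2\sqrt3)>\frac{20}9$. Writing

$$X_2=\mu C\left(\xi+\frac3\xi\right)+\frac{X_0-4\mu C}{\xi},$$

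we obtain

$$3\operatorname{Re}X_2\ge X_0+\tfrac83\mu C=X_0+r(1-\mu X_0),\qquad r=\frac{8\mu}{3(1-\mu^2)}.$$

Since $\mu\le1/3$, we have $2\mu/(1-\mu)\le r\le1$, and so $1-r\mu-2r/3\ge0$. Using $X_0\ge1$ and $X_0/3+1/X_0\ge2/\sqrt3$,

$$
\begin{aligned}
3\left(1+\frac2{X_0}\right)\operatorname{Re}X_2
&\ge2+r(1-2\mu)+\left(1-r\mu-\frac{2r}3\right)X_0+2r\left(\frac{X_0}3+\frac1{X_0}\right)\\
&\ge3+r\left(\frac13-3\mu+\frac4{\sqrt3}\right)
>3+\frac{3r}2\ge\frac3{1-\mu}.
\end{aligned}
$$

This proves Eq. (20).

*Two populations without a dominant slow rate*

For $n=2$ we have $C=1/2$, $X_0=\coth h$, and $X_2=\coth z$. Put $x=\cos^2\psi_1$, and suppose first that $x\ge1/6$. By Eq. (18),

$$\operatorname{Re}X_2\ge\frac3{10}\left[X_0+\frac12\left(\mu|\xi|^2+\frac1{\mu|\xi|^2}\right)\right]\ge\frac3{10}(X_0+1).$$

The left side of Eq. (20) is thus at least $\frac3{10}(3+X_0+2/X_0)\ge\frac3{10}(3+2\sqrt2)>1.74$. By Eq. (7), the right side is at most $(1+\sqrt6)/2<1.73$.

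*Two populations with a dominant slow rate*

Suppose now that $x<1/6$. We prove Eq. (19) directly. Put $\varepsilon=\pi/2-\psi_1$ and $P=\sin\psi_1\cos\psi_1$.

By Eq. (17), the other angles and $\omega\tau/2$ add up to $\varepsilon$. The function $\sin\psi\cos\psi/\psi$ decreases from 1, and equals $P/\varepsilon$ at $\psi=\varepsilon$. Hence

$$\frac{\omega\tau}2+\sum_k\sin\psi_k\cos\psi_k\ge2P.$$

Also $\sum_k\sin^2\psi_k\le1$, because $\sin^2$ is superadditive on $[0,\pi/2]$. Thus $\tan\chi\le1/(2P)$.

Write $z=u-i\delta$. The function $-\arg m(\psi)$ vanishes at zero and has the nonnegative, increasing derivative $2-2/(1+3\sin^2\psi)$. It is therefore increasing and superadditive, so

$$-\arg m(\psi_1)\le\delta\le-\arg\left[m(\psi_1)m(\varepsilon)\right]=-\arg(3P-2i)<\frac\pi2.$$

With Eq. (10) this gives

$$P\tan\delta\ge\frac{2(1-x)^2}{3-2x}\ge\frac23\left(1-\frac{4x}3\right),\qquad P\cot\delta\ge\frac32x(1-x)\ge\frac{5x}4.\tag{21}$$

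Put $g=\tanh h$. Since $\tanh z=(\sinh2u-i\sin2\delta)/(\cosh2u+\cos2\delta)$, Eq. (19) is equivalent to

$$\tan\chi\,\sin2\delta<\Phi,\qquad \Phi=e^{-2u}+\cos2\delta+2g(\cosh2u+\cos2\delta).$$

The factor with angle $\psi_1$ alone gives $g\ge g_1=(1-x)/(1+x)>5/7$ and $e^{2u}\ge4-3x$. In this range $\Phi$ increases with both $g$ and $u$. Substituting the lower bounds,

$$\Phi\ge\Phi_0+(2+4g_1)\cos^2\delta,$$

where

$$\Phi_0=\frac{3(1-x)}{4-3x}\left[\frac{3(1-x)^2}{1+x}-1\right]\ge\frac32\left(1-\frac x3\right)\left(1-\frac{9x}2\right)>\frac17.$$

In particular $2+4g_1+\Phi_0>5$. Using $1/(\sin\delta\cos\delta)=\tan\delta+\cot\delta$ and Eq. (21),

$$
\begin{aligned}
\frac{2P\Phi}{\sin2\delta}&\ge\Phi_0P\tan\delta+5P\cot\delta\\
&\ge\left(1-\frac x3\right)\left(1-\frac{9x}2\right)\left(1-\frac{4x}3\right)+\frac{25x}4
\ge1-\frac{37x}6+\frac{25x}4>1.
\end{aligned}
$$

Since $\tan\chi\le1/(2P)$, Eq. (19) follows. ∎

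The inequality $M<I$ has no uniform margin. For a first-order filter without delay, the mode $\vartheta=\pi/n$ has

$$X_0=1,\qquad \frac1{X_2}=1+\frac{2}{2-e^{-2\pi i/n}},\qquad \chi=\frac\pi n.$$

The corresponding eigenvalue of $M$ tends to 1 as $n\to\infty$. Accumulated distortion can therefore come arbitrarily close to cancelling the term $-|c|^2$ in Eq. (12), although it never does so.

### 5.2 Unequal filters and the cortical loops

For arbitrary filters put $\mu_j=\tanh(h_j/2)$, and let $\mu_{\min}$ be the smallest of these. Define

$$N=\frac{\mu_{\min}}{\sin^2(\pi/2n)}+n\sum_j(\mu_j-\mu_{\min}).\tag{22}$$

**Theorem 2.** *For any isolated negative loop (1),*

$$-\tfrac13(4\sec\chi+1)N\,I\;\le\;M\;\le\;\tfrac13(4\sec\chi-1)N\,I.\tag{23}$$

*Hence, if $(4\sec\chi-1)N<3$ and all $\kappa_j\le0$, then $\operatorname{Re}\ell\le0$, with strict inequality unless $b_j=q_j=0$ for all $j$.*

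*Proof.* For $\xi\in\mathcal D$ we have $|\operatorname{Re}(\eta\xi)-\frac53|\le\frac43\sec\chi$. By Lemma 3, Eq. (23) therefore holds with $\Gamma_0$ in place of $NI$. It remains to show that $\Gamma_0\le NI$.

Let $(\Delta y)_j=(y_j-y_{j-1})/2$. Dropping the first term in Eq. (15) and inverting gives

$$\Gamma_0\le\Delta^{-1}\operatorname{diag}(\mu_j)\,\Delta^{-T}=\mu_{\min}(\Delta^T\Delta)^{-1}+\Delta^{-1}\operatorname{diag}(\mu_j-\mu_{\min})\,\Delta^{-T}.$$

The smallest eigenvalue of $\Delta^T\Delta=(I-J)/2$ is $\sin^2(\pi/2n)$. Moreover,

$$y_j=\sum_{k\le j}(\Delta y)_k-\sum_{k>j}(\Delta y)_k,$$

so each column of $\Delta^{-1}$ has squared norm $n$. Thus $\Gamma_0\le NI$. The last assertion follows from Eq. (12). ∎

We now apply both theorems to the BGTCS. The bounds on the rates below are the nominal values of Paper I.

**Corollary.** *Take logistic responses with a common $\sigma'$, the filter (2), and any one loop of Table 1 in isolation. The sizes of the strengths, the thresholds, and the inputs are arbitrary.*

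*(a) A subcortical loop has a graded onset for all $\alpha$, $\beta$, and delays.*

*(b) A cortical loop has a graded onset if $\alpha\ge160\ \mathrm{s^{-1}}$, $\beta\ge640\ \mathrm{s^{-1}}$, $\gamma_e\ge125\ \mathrm{s^{-1}}$, and its onset frequency is at most 8 Hz.*

*(c) Suppose in (b) that the frequency is at most 5 Hz. Let $G$ cross $G_c$ transversally, with the filters and delays fixed. Then the amplitudes $\hat V_j$ of the potentials satisfy*

$$\sum_j\hat V_j^2=K\sigma'^2\left(\frac G{G_c}-1\right)[1+o(1)],\qquad 10<K<25.\tag{24}$$

*Proof.* Part (a) is a case of Theorem 1.

In a cortical loop, $n-1$ stages share a value $\mu$, and one stage has a larger value $\mu'$. For $3\le n\le6$, Eq. (22) gives $N\le8.93\mu+6\mu'$. The quantities $\mu$, $\mu'$, and $\max_k\sec\psi_k$ increase with $\omega$ and decrease with each rate. Evaluating them at the stated limits, and using Eq. (7), gives the following upper bounds.

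| Frequency | $\mu$ | $\mu'$ | $N$ | $\sec\chi$ |
|---|---|---|---|---|
| $\le8$ Hz | 0.026 | 0.101 | 0.84 | 1.078 |
| $\le5$ Hz | 0.0102 | 0.041 | 0.34 | 1.032 |

In the first row $(4\sec\chi-1)N<2.8$, which proves (b).

For (c), the critical root has real part $\operatorname{Re}(1/T)(G/G_c-1)$ to leading order. The normal form and Lemma 1 then give $|\zeta|^2=-4(G/G_c-1)/\mathcal L$ and $\hat V_j=2|\zeta|A_j$, to the same order. Hence

$$K=-\frac{16\sum_jA_j^2}{\sigma'^2\mathcal L}.$$

The second row and Eq. (23) give $-0.582\,I\le M\le0.355\,I$. By Eq. (14), $16/1.582\le K\le16/0.645$. ∎

At the nominal rates, Eq. (6) shows that the frequency condition in (b) holds for every cortical loop with a total delay of at least 25 ms. The condition in (c) holds for the indirect loop when its total delay is at least 38 ms.

### 5.3 Three routes to an abrupt onset

Theorem 1 assumes log-concavity, a common filter, and a single loop. None of these assumptions can simply be dropped.

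**Theorem 3.**

*(a) Suppose that $(\log S')''>0$ at some point. Fix $\beta$ and the delays. For all sufficiently small $\alpha$, some negative loop of two populations with response $S$ and filter (2) has an abrupt onset.*

*(b) Consider the isolated indirect loop with logistic responses, and fix $\alpha$, $\beta$, and the delays. Prescribe steady-state rates at which the D2 cells and the STN fire at no more than one tenth of their maximum rates. For all sufficiently small $\gamma_e$, there are thresholds and strengths of the physiological signs that give an abrupt onset at these rates.*

*(c) Consider the union of the hyperdirect and indirect loops with logistic responses, and fix all filters and delays. Let $\omega$ and $\chi$ be those of the isolated hyperdirect loop. Let $\tau_+$ be the delay of the indirect loop minus that of the hyperdirect loop, and suppose that*

$$\cos\left[2\arg D(i\omega)+\omega\tau_+-\chi\right]>0.\tag{25}$$

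*Prescribe steady-state rates at which the D2 cells fire at no more than one fifth of their maximum rate. Then there are thresholds and strengths of the physiological signs that give an abrupt onset at these rates.*

Condition (25) holds under the assumptions of part (b) of the Corollary if $0\le\tau_+\le10$ ms. In that case both $2\arg D(i\omega)+\omega\tau_+$ and $\chi$ lie in $(0,\pi/2)$.

*Proof.* For any strengths, the inputs or thresholds can be chosen to put each population at a prescribed point of its response function. We may thus vary the gains while keeping $b_j$ and $q_j$ fixed.

*Loops with two slow rates*

Let exactly two rates in a loop be equal and tend to zero, while the delays and the remaining rates, of which there is at least one, stay fixed. Write the two corresponding angles as $\pi/2-\varepsilon$. By Eq. (6), $\omega\tau$ and the other angles add up to $2\varepsilon$, and $\omega$ and $\varepsilon$ both tend to zero.

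Each of the other factors contributes $O(\varepsilon^2)$ to $h_j$ and $z_j$. Equations (7) and (10) give

$$\tan\chi=\frac1{2\varepsilon}+O(\varepsilon),\qquad e^Z=-4-12i\varepsilon+O(\varepsilon^2),\qquad \tanh\frac Z2=\frac53-\frac{8i\varepsilon}3+O(\varepsilon^2).$$

Hence $\operatorname{Re}[\eta\tanh(Z/2)]\to3$. The diagonal entries of $\Gamma_0$ equal $(G_c-1)/(G_c+1)$ and tend to 1. The diagonal entries of $M$ therefore tend to 1.

*Threshold densities that are not log-concave*

For (a), put both populations at a point where $\kappa>0$, and let $\alpha\to0$. For two equal stages the off-diagonal entries in Eq. (11) vanish, so $M\to I$. By Eq. (12),

$$\frac{\mathcal L}{A_1^2+A_2^2}\to2\kappa>0.$$

*Slow cortical damping*

For (b), number the D2 cells as population 1, so that both rates $\gamma_e$ belong to stage 1. As $\gamma_e\to0$, all differences $Z_j-Z_k$ are $O(\varepsilon^2)$, and the same holds with $h$ in place of $z$. Every entry of $M$ therefore tends to 1, and Eq. (14) gives

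$$\mathcal L\to\Big(\sum_jc_j\Big)^2-\frac1{\sigma'^2}\sum_jA_j^2 .$$

The ratios $A_j/A_{j-1}$ can be set freely through $|\nu_2|,\dots,|\nu_n|$, after which $|\nu_1|$ is fixed by $G=G_c$. Choose $A_j=1$ for the D2 cells and the STN, and $A_j=0.01$ for the other four populations.

Two inhibitory connections lead from the D2 cells to the STN, so both populations have $c_j\ge0.8/\sigma'$. The limit of $\sigma'^2\mathcal L$ is then at least $1.56^2-2.0004>0$.

*Interaction of the indirect and hyperdirect loops*

For (c), use the gains $G_{ab}=\rho_a\nu_{ab}$ of Paper II, and set

$$G_{d_2e}=Y,\qquad G_{p_2d_2}=-1/Y,\qquad G_{\varsigma p_2}=-\epsilon\,G_{\varsigma e}.$$

The characteristic equation is Eq. (5) for the hyperdirect loop, with $G$ replaced by $G[1+\epsilon U(\lambda)]$, where $U(\lambda)=e^{-\lambda\tau_+}/D(\lambda)^2$. It does not involve $Y$. For small $\epsilon>0$, continuity of the roots shows that stability is still lost through a simple transversal crossing, at a gain close to $G_c$.

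Divide the deviation of the D2 potential by $Y$. The equations then depend on $Y$ only through the D2 nonlinearity, whose coefficients become $Yb_{d_2}$ and $Y^2q_{d_2}$. By Eqs. (8) and (9), $\ell$ is a quadratic polynomial in $Y$. Its leading coefficient is the value of $\ell$ when only the D2 cells are nonlinear, namely

$$\ell_2=\tfrac12\,p\,|v_{d_2}|^2\left[q_{d_2}+O(\epsilon)\right],\qquad p=\frac{w_{d_2}v_{d_2}}{-w^TH'(i\omega)v}.$$

The quadratic terms contribute only $O(\epsilon)$ to the bracket, because the D2 cells lie on no loop when $\epsilon=0$.

The factor $p$ is the derivative of the critical root with respect to the logarithm of the output gain of the D2 cells. The characteristic equation therefore gives

$$p=\epsilon\,\frac{\partial\lambda}{\partial\epsilon}=\epsilon\,\frac{U(i\omega)}T+O(\epsilon^2).$$

Condition (25) states that $\operatorname{Re}[U(i\omega)/T]>0$. If the D2 cells fire at a fraction $y\le1/5$ of their maximum rate, then $\sigma'^2q_{d_2}=1-6y+6y^2>0$. Hence $\operatorname{Re}\ell_2>0$ for small $\epsilon>0$. Fixing such an $\epsilon$ and taking $Y$ large gives $\operatorname{Re}\ell>0$. ∎

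## 6 Summary and discussion

We have asked whether a single negative loop of sigmoidal populations can start to oscillate abruptly. The main findings are as follows.

*Outcomes of the analysis*

(i) Let $S$ be a smooth response function with $S'>0$. An abrupt onset is impossible in all isolated negative loops of two or more such populations with a common filter if and only if $S'$ is log-concave (Theorems 1 and 3a). For these loops, replacing the Gaussian threshold distribution by the logistic one, as in Paper I, does not affect the type of onset.

(ii) Each of the eight negative loops of Paper II has a graded onset in isolation. The cortical loops require the stated bounds on the rate constants and an onset frequency of at most 8 Hz. Paper II models dopamine loss by changing strengths and thresholds, and no such change that keeps the loop negative can alter this conclusion.

(iii) For isolated cortical loops with these rate constants and an onset at or below 5 Hz, the summed squared amplitude near onset is fixed to within a factor of 2.5 by the threshold spread and the relative excess gain [Eq. (24)]. The range does not depend on the firing rates or on how the gain is divided among the connections.

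(iv) An abrupt onset can result from a threshold density that is not log-concave, from strongly unequal kinetics, or from interacting loops. Within the model class, at least one of these must be present when a negative loop of two or more populations shows an abrupt onset. Here local feedback within a population counts as a further loop.

*Wider context and future directions*

Paper II separates rhythms of single circuits from those of interacting circuits mainly by their frequencies and their dependence on delays. Outcome (iv) adds a test that needs no knowledge of connection strengths. The test works in one direction only, since interacting loops can also have a graded onset.

Three limitations should be noted.

1. The positive results concern isolated loops. A graded onset persists under sufficiently weak additional connections, because $\ell$ is continuous in the parameters. However, the intracortical and other side connections in Paper II are not weak, and we have not determined the onset for its full parameter sets.
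2. The examples of Theorem 3 use limiting parameter values. They show that the hypotheses are needed, but not that abrupt onsets occur physiologically.
3. The analysis is local. It does not exclude a large oscillation that coexists with a stable steady state, which can occur in negative loops with general nonlinearities (Jovanović et al., 2008).

We leave open whether log-concavity also excludes such coexistence in delayed loops with a common filter. It would also be useful to extend Lemma 3 to populations with self-inhibition, which would bring the striatal and pallidal collaterals within reach.
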